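\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}

\title{\textbf{Minimax Rates for Learning Equilibria of Unbounded Stochastic Games from One Trajectory}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
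Agents who learn a game from one trajectory choose their actions but cannot choose the states they visit. We study the accuracy they can reach in discounted general-sum games on Euclidean space, with Gaussian noise and an unknown drift in a reproducing kernel Hilbert space. Mavroforas and Roosta stated a convergence theorem for this model which assumes that the selected equilibria converge and that the posterior variance contracts quickly. We obtain almost sure convergence of the Nash gap without either assumption, for every bounded continuous kernel. For Mat\'ern kernels we determine the minimax rate up to constant factors, jointly in the trajectory length, the confidence level and the discount factor. The rate is exact for the value error, and for the Nash gap in the worst case over the division of actions among agents. At a fixed discount factor it is exact for the Nash gap under every division. It contains no logarithm of the trajectory length, whereas exploration by prespecified Markov policies must lose one. Finally, $N$ transitions allow uniform learning on balls of radius up to $\sigma\sqrt{2\log N}$, to first order, and no further.
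\end{abstract}

\section{Introduction}

Model-based multi-agent reinforcement learning estimates the dynamics of a game and then solves the estimated game. When the state space is unbounded and there are no resets, the data are dependent and cover the space unevenly. The question is how far an equilibrium of the estimated game can be from an equilibrium of the true one.

Mavroforas and Roosta~\cite{MR} address this question with a Gaussian-process (GP) algorithm, GP-MARL. On a compact set $\mathcal C$, their main theorem bounds the value error at iteration $\ell$ by
\[
\mathcal O\bigl(\Delta^\rho_\ell+q_\ell+\sqrt{\Gamma_\ell q_\ell}\bigr),
\]
with a factor $(1-\gamma)^{-2}$. Here $\Delta^\rho_\ell$ is the distance on $\mathcal C$ from the selected policy to a limit policy, $q_\ell$ is the largest posterior variance over $\mathcal C$, and $\Gamma_\ell$ is the maximum information gain. Convergence of the three terms is assumed, and procedures that ensure it are left to future work. We give guarantees that need no such hypotheses, together with matching lower bounds.

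\paragraph{Contributions.}
\begin{enumerate}[leftmargin=*]
\item \textbf{Convergence without selection or contraction hypotheses.}
Lemma~\ref{lem:stab} is a perturbation bound with one factor $(1-\gamma)^{-1}$. It accounts for excursions from $\mathcal C$, which the localized bound in~\cite{MR} omits (Remark~\ref{rem:source}). Theorem~\ref{thm:all} deduces almost sure convergence for every bounded continuous kernel and every selection of equilibria.

\item \textbf{The minimax rate.}
Let the state and the joint action have dimensions $p$ and $q$, and let the kernel be Mat\'ern with smoothness $\nu>0$. Put $d=p+q$ and $\nu'=\nu+p/2$. On a fixed ball and at confidence $1-e^{-\lambda}$, Theorem~\ref{thm:main} gives upper and lower bounds of order
\[
\Bigl(\frac\lambda N\Bigr)^{\frac{\nu}{2\nu+d}}
+\frac1{1-\gamma}\Biggl[\Bigl(\frac1N\Bigr)^{\frac{\nu'}{2\nu'+d}}+\Bigl(\frac\lambda N\Bigr)^{\frac{\nu'}{2\nu+d}}\Biggr].
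\]
One learned model attains this bound for all rewards and discount factors simultaneously.

\item \textbf{Limits of a single trajectory.}
The same theorem identifies the critical radius $\sigma\sqrt{2\log N}$. It also shows that prespecified Markov exploration cannot beat $(\log N/N)^{\nu/(2\nu+d)}$.
\end{enumerate}

\section{Related Work}

\paragraph{GP and Kernel Reinforcement Learning.}
Regret bounds for kernelized nonlinear control are known with and without episodes~\cite{Kakade,Sukhija}. Flynn et al.~\cite{Flynn} treat Bayesian regret on unbounded state spaces. For Mat\'ern transition densities, Yeh et al.~\cite{Yeh} and Kayal et al.~\cite{Kayal} obtain sample complexity $\widetilde{\mathcal O}(\varepsilon^{-2-d/\nu})$ times a power of the horizon, using a simulator or resets. Our first term has this exponent, without the logarithms or the horizon factor. Their models need not mix, so the horizon dependences are not directly comparable. Hu and Simchi-Levi~\cite{Hu} find the minimax regret exponent for episodic Sobolev MDPs by controlling residuals on average over states and uniformly over actions. The same mixed norm governs our horizon terms, and we claim no novelty for its use.

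\paragraph{Bandits and Adaptive Sensing.}
Our lower bounds adapt the hidden-bump constructions of~\cite{Scarlett,Cai}. Ma and Scarlett~\cite{Ma} determine the cumulative regret of Mat\'ern bandits up to constants for $\nu<2$. For uniform-norm regression over Besov balls, Bull~\cite{Bull} proves a lower bound for adaptive designs that fixed designs match up to logarithms. Proposition~\ref{prop:local} attains the logarithm-free rate on Sobolev balls, although only the action coordinates of the design can be chosen. Its halving step comes from median elimination~\cite{EvenDar} and distilled sensing~\cite{Haupt}. We apply that step to the residuals of a coarser fit, at each of a sequence of scales.

\paragraph{Continuous-State Stochastic Games.}
Nowak~\cite{Nowak} proves that stationary approximate equilibria exist under dominated transitions. Saldi et al.~\cite{Saldi} construct them from finite games, and~\cite{MR} combines that construction with GP learning. Our results concern the statistical error and apply to any equilibrium solver.

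\section{Problem Formulation}

We use the game model of~\cite{MR}, with rewards scaled to $[-1,1]$. Throughout, $|\cdot|$ is the Euclidean norm.

\subsection{Stochastic games with unknown dynamics}

\begin{assumption}[Game Structure]\label{as:game}
There are $n$ agents and the state space is $S=\R^p$. The action sets $A_i\subset\R^{q_i}$ are nonempty and compact. Put $A=\prod_iA_i$ and $Z=S\times A$. The rewards $\mathcal R_i:Z\to[-1,1]$ are known, Borel, and continuous in the action. The discount factor is $\gamma\in[0,1)$.
\end{assumption}

\begin{assumption}[Dynamics]\label{as:dyn}
With $z_t=(s_t,a_t)$, the state follows $s_{t+1}=f^*(z_t)+w_t$. The $w_t$ are independent $\mathcal N(0,\sigma^2I_p)$ vectors, and the law of $s_0$ does not depend on $f^*$. The drift belongs to
\[
\mathcal F=\{f:Z\to\R^p:\ \|f_j\|_{\mathcal H_k}\le B\text{ for all }j\},
\]
where $k$ is a continuous kernel with $k(z,z)\le\kappa$. The kernel and the numbers $B,\sigma>0$ are known.
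\end{assumption}

Every $f\in\mathcal F$ satisfies $|f|\le R:=B\sqrt{p\kappa}$. A \emph{model} is a Borel map $g:Z\to\R^p$ that is continuous in the action and satisfies $|g|\le R$. Its transition law is $\mathcal T_g(\cdot\mid z)=\mathcal N(g(z),\sigma^2I_p)$. With $c_\sigma=(2\pi\sigma^2)^{-p/2}$, the density of this law lies between
\begin{equation}\label{eq:env}
\underline\omega(s)=c_\sigma e^{-(|s|+R)^2/(2\sigma^2)}
\qquad\text{and}\qquad
\overline\omega(s)=c_\sigma e^{-(|s|-R)_+^2/(2\sigma^2)}.
\end{equation}

A \emph{learner} chooses $a_0,\dots,a_{N-1}$ centrally, using the observed history and possibly randomization. It then outputs a model or a profile. A \emph{profile} is a tuple of stationary Borel policies, which the agents execute independently.

\subsection{Nash gap and value error}

Let $V^\pi_{i,g}(s)$ be the expected discounted reward of agent $i$ from state $s$, under the policies $\pi$ and the model $g$.

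\begin{definition}[Error Criteria]
For a model $g$ and a profile $\rho$, let
\begin{align*}
\Gap_g(\rho;s)&=\max_i\sup_{\pi_i}\bigl[V_{i,g}^{(\pi_i,\rho_{-i})}(s)-V^\rho_{i,g}(s)\bigr],\\
\Err(g;s)&=\max_i\sup_{\pi}\bigl|V^\pi_{i,g}(s)-V^\pi_{i,f^*}(s)\bigr|.
\end{align*}
Here $\pi_i$ ranges over history-dependent deviations and $\pi$ over profiles. Writing a set $\mathcal C$ in place of $s$ means taking the supremum over $s\in\mathcal C$. We call $\rho$ an \emph{$\varepsilon$-Nash equilibrium of $g$ on $\mathcal C$} if $\Gap_g(\rho;\mathcal C)\le\varepsilon$.
\end{definition}

We use two classical results. First, stationary $\varepsilon$-equilibria exist for every $\varepsilon>0$ in discounted games with compact action sets, provided that the bounded rewards and the transition densities are measurable and continuous in the action, and that the densities have an integrable envelope~\cite{Nowak}. By~\eqref{eq:env}, this covers every model.

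Second, in a discounted Borel MDP with bounded rewards, the optimal value at any given state is the supremum over deterministic stationary Borel policies~\cite[Theorem~6]{Blackwell}. Thus stationary deviations suffice in the definition of the gap, and
\begin{equation}\label{eq:transfer}
\Gap_{f^*}(\rho;s)\le\Gap_g(\rho;s)+2\Err(g;s).
\end{equation}

\subsection{Mat\'ern dynamics}

\begin{assumption}[Mat\'ern Kernel]\label{as:mat}
We have $A_i=[0,1]^{q_i}$ and $q=\sum_iq_i\ge1$, where $q_i=0$ means a single action. The kernel is the restriction to $Z$ of a Mat\'ern kernel of smoothness $\nu>0$ on $\R^d$, where $d=p+q$. We write $\nu'=\nu+p/2$.
\end{assumption}

In this case $\mathcal H_k$ consists of the restrictions to $Z$ of functions in the Sobolev space $H^{\nu+d/2}(\R^d)$. Its norm is equivalent to the least Sobolev norm of an extension~\cite[Chapter~10]{Wendland}.

Positive constants $c,C$, with or without subscripts, depend only on $k,B,\sigma,n$ and the dimensions. Unsubscripted constants may change from line to line.

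\section{Algorithm and Theoretical Analysis}

The algorithm for Mat\'ern dynamics fits polynomials on successively finer grids. At each scale it searches for the cells on which the previous fit is poor, and refits only those cells.

Partition $S$ into the cubes $U=\iota+[0,1)^p$, $\iota\in\mathbb Z^p$. Put
\[
\omega_U=\inf_U\underline\omega\le1,\qquad N_U=N\omega_U.
\]
For a fixed $U$, let $\mathcal Q_j$ be the partition of $U\times A$ into dyadic cubes $Q=I\times D$ of side $2^{-j}$. The $2^{jq}$ cubes with the same state cell $I$ form the \emph{column} of $I$. We write $\|\cdot\|_Q$ for the supremum norm on $Q$. Polynomials are $\R^p$-valued and have degree at most $\lceil\nu+d/2\rceil$. Let $c_*=\lceil2\nu+p+2\rceil$. The constants $K$, $J_{\min}$ and $C_*$ are fixed in Appendix~\ref{app:local}.

A \emph{window} with length $L$ and quota $M$ occupies $L$ consecutive time steps and operates on a set of active cubes, as follows.
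\begin{itemize}
\item Its first transition is discarded. Afterwards, whenever $s_t\in I\subset U$, the action is drawn uniformly from the union of the action cells that are active in the column of $I$.
\item Each active cube is split into $K^d$ equal subcubes. The first $M$ transitions from each subcube are retained.
\item For each active $Q$, the window returns the least-squares polynomial $P_Q$ for the retained pairs $(z_t,s_{t+1})$ with $z_t\in Q$. If some subcube of $Q$ misses its quota, it returns $P_Q=0$.
\end{itemize}
Actions that no window specifies are arbitrary.

\begin{algorithm}[ht]
\caption{Multiscale refitting}\label{alg}
\begin{algorithmic}[1]
\Require Trajectory length $N$ and confidence parameter $\lambda=\log(1/\alpha)$
\For{all $U=\iota+[0,1)^p$, in parallel along the same trajectory}
\State $x_U\gets\lambda+\|\iota\|_1+p+4$
\State $J_1\gets\bigl\lfloor\frac{\log_2(N_U/x_U)}{2\nu+d}\bigr\rfloor$ and $J_2\gets\min\bigl\{J_1,\bigl\lfloor\frac{\log_2N_U}{2\nu'+d}\bigr\rfloor\bigr\}$
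\State $g^{(1)}\gets\textsc{Refit}(U,J_1)$, and then $g^{(2)}\gets\textsc{Refit}(U,J_2)$
\State For $z\in U\times A$, project $g^{(2)}(z)$ onto the closed ball of radius $C_*2^{-\nu J_1}$ about $g^{(1)}(z)$
\State Project the result onto $\{|y|\le R\}$ and call it $\tilde f(z)$
\EndFor
\State Choose $\delta\in(0,1)$ so that each $f\in\mathcal F$ varies by at most $1/N$ over distance $\delta\sqrt q$
\State \Return $\hat f(s,a)=\int_A\tilde f(s,(1-\delta)a+\delta a')\,da'$
\Statex
\Procedure{Refit}{$U,J$}
\State \textbf{if} $J<J_{\min}$ \textbf{then return} $0$
\State $v\gets(2^{Jd}/N_U)^{1/2}$ and $\ell_0\gets\lfloor J/(20c_*)\rfloor$
\For{$\ell=\ell_0,\ell_0-1,\dots,0$}
\State $j\gets J-\ell$; activate all cubes of $\mathcal Q_j$
\State $u_j\gets0$ if $\ell=\ell_0$, and $u_j\gets\lceil4jq/5\rceil$ otherwise
\For{$u=0,\dots,u_j$}
\State Run a window with $L=\lfloor N2^{-(\ell+u)/2}/24\rfloor$ and $M=\lceil2^{\ell p+(\ell+u)/2}/(192K^dv^2)\rceil$
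\State If $u<u_j$, keep in each column the half of the active cubes with largest $\|P_Q-g_{j-1}\|_Q$
\EndFor
\State Let $g_j$ be the latest $P_Q$ on each cube $Q$ still active, and $g_{j-1}$ elsewhere
\EndFor
\State \Return $g_J$
\EndProcedure
\end{algorithmic}
\end{algorithm}

Ties are broken in a fixed order. Since $\sum_{\ell,u\ge0}2^{-(\ell+u)/2}<12$, each call of \textsc{Refit} lasts at most $N/2$ steps. The parallel calls do not conflict, because each state lies in exactly one cube $U$. A suitable $\delta$ exists because $\mathcal F$ is uniformly equicontinuous. The final average makes $\hat f$ continuous in the action, so $\hat f$ is a model.

The analysis rests on one perturbation bound and one estimation bound. Let $\Phi$ be the standard normal distribution function and put $C_0=1/\Phi(-R/\sigma)$.

\begin{lemma}[Weighted Stability]\label{lem:stab}
Suppose Assumption~\ref{as:game} holds. Let $f,g$ be models and let $\pi,\rho$ be profiles. Let $\Delta$ be a Borel function with
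\[
\Delta(s)\ge d_{\rm TV}\bigl(\pi(\cdot\mid s),\rho(\cdot\mid s)\bigr)+\sigma^{-1}\sup_a|f(s,a)-g(s,a)|.
\]
Then, for all $i$ and $s$,
\[
|V^\pi_{i,f}(s)-V^\rho_{i,g}(s)|\le C_0\Bigl[\Delta(s)+\frac\gamma{1-\gamma}\int_S\Delta\,\overline\omega\Bigr].
\]
\end{lemma}
\noindent\emph{Proof.} See Appendix~\ref{app:stab}.

\begin{proposition}[Accuracy of Refitting]\label{prop:local}
Suppose Assumptions~\ref{as:game}--\ref{as:mat} hold. Let $x\ge1$, and let $J$ be an integer with $2^{(2\nu+d)J}\le N_U/x$. Put $h=2^{-J}$ and $v=(N_Uh^d)^{-1/2}$. Whatever nonanticipating rule is used outside $U$, with probability at least $1-13e^{-x}$ the output $g$ of $\textsc{Refit}(U,J)$ satisfies
\[
\sup_{U\times A}|g-f^*|\le C_*h^\nu,
\qquad
\int_U\sup_a|g(s,a)-f^*(s,a)|\,ds\le C_*(h^{\nu'}+v).
\]
\end{proposition}
\noindent\emph{Proof.} See Appendix~\ref{app:local}.

\begin{remark}[Two Issues in the Earlier Theorem]\label{rem:source}
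The first inequality of the main theorem of~\cite{MR} measures model and policy errors only on $\mathcal C$. In that form it fails. Take $p=n=1$, a single action, $\gamma>0$, reward $\tanh s$ and $f^*=0$. Let $g\ge0$ be a nonzero smooth bump supported outside $\mathcal C$. Both errors vanish on $\mathcal C$. Under $g$, however, $\E[\tanh s_{t+1}\mid s_t]$ is nonnegative, and it is positive when $g(s_t)>0$. Hence $V_g>V_{f^*}$ everywhere. The integral in Lemma~\ref{lem:stab} supplies the missing term.

Also, the hypothesis $\Gamma_\ell q_\ell\to0$ cannot hold for Mat\'ern or RBF kernels when $\Gamma_\ell$ is taken over all of $Z$, as it is in~\cite{MR}. Let $k(z,z)=\kappa$. Widely separated inputs give $\Gamma_\ell=\frac\ell2\log(1+\kappa/\sigma^2)$, as noted in~\cite{Flynn}. Every design has $q_\ell\ge\kappa\sigma^2/(\sigma^2+\ell\kappa)$, by~\eqref{eq:var} with $\varrho=\sigma^2$.
\end{remark}

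For a general kernel, two changes to GP learning suffice: a vanishing amount of random exploration, and a growing ridge parameter, as used for bandits in~\cite{Whitehouse}. At each time $t\ge1$, with probability $t^{-1/4}$, draw $a_t$ from a fixed law of full support on $A$. Otherwise use any nonanticipating rule, such as an equilibrium of the current model. Let $\mu_N$ and $\sigma_N$ be the coordinate-wise GP posterior mean and standard deviation after $N$ transitions, computed with likelihood variance $\sqrt N$. Let $\hat f_N$ be the projection of $\mu_N$ onto $\{|y|\le R\}$, and put $\bar\sigma_N(s)=\max_a\sigma_N(s,a)$.

\begin{theorem}[Convergence for Every Kernel]\label{thm:all}
Suppose Assumptions~\ref{as:game} and~\ref{as:dyn} hold. For each $N$, with probability at least $1-pe^{-\sqrt N}$,
\[
\Err(\hat f_N;s)\le C\Bigl[\bar\sigma_N(s)+\frac1{1-\gamma}\int_S\bar\sigma_N\,\overline\omega\Bigr]\qquad\text{for all }s.
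\]
Almost surely, $\Err(\hat f_N;\mathcal C)\to0$ for every compact $\mathcal C$. On this event, any $\varepsilon_N$-Nash equilibria $\rho^N$ of $\hat f_N$ on $\mathcal C$ satisfy $\Gap_{f^*}(\rho^N;\mathcal C)\le\varepsilon_N+o(1)$.
\end{theorem}
\noindent\emph{Proof.} See Appendix~\ref{app:all}.

For the main result, let $\mathcal C_r=\{s:|s|\le r\}$ and $\lambda=\log(1/\alpha)$. Define
\[
\Psi_\theta=\min\Bigl\{1,\frac\lambda N\,e^{r^2/(2\sigma^2)+\theta r}\Bigr\}^{\frac\nu{2\nu+d}},
\qquad
\Upsilon=N^{-\frac{\nu'}{2\nu'+d}}+\Bigl(\frac\lambda N\Bigr)^{\frac{\nu'}{2\nu+d}}.
\]

\begin{theorem}[Minimax Value Error and Nash Gap]\label{thm:main}
Suppose Assumptions~\ref{as:game}--\ref{as:mat} hold. There are constants $c,C$ such that the following statements hold for all $\alpha\in(0,1/4)$ and $N\ge\lambda$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For every $f^*\in\mathcal F$, with probability at least $1-\alpha$, the output of Algorithm~\ref{alg} satisfies
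\[
\Err(\hat f;\mathcal C_r)\le C\Bigl(\Psi_C+\frac\Upsilon{1-\gamma}\Bigr),
\qquad
\Gap_{f^*}(\rho;\mathcal C_r)\le\varepsilon+2C\Bigl(\Psi_C+\frac\Upsilon{1-\gamma}\Bigr).
\]
This holds simultaneously for all rewards, all $\gamma\in[0,1)$, $r\ge\sqrt p$ and $\varepsilon\ge0$, and every $\varepsilon$-Nash equilibrium $\rho$ of $\hat f$ on $\mathcal C_r$.

\item Let $\gamma\ge1/2$ and $r\ge\sqrt p$. In each of the following cases there are continuous rewards such that every learner, for some $f^*\in\mathcal F$, incurs the stated error with probability greater than $\alpha$.
\begin{enumerate}[label=(\roman*)]
\item It outputs a model $\hat f$: \ $\Err(\hat f;\mathcal C_r)\ge c\bigl(\Psi_{-C}+\Upsilon/(1-\gamma)\bigr)$.
\item It outputs a profile $\rho$: \ $\Gap_{f^*}(\rho;\mathcal C_r)\ge c\,\Psi_{-C}$.
\item It outputs a profile $\rho$, and $q_1=q$: \ $\Gap_{f^*}(\rho;\mathcal C_r)\ge c\bigl(\Psi_{-C}+\Upsilon/(1-\gamma)\bigr)$.
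\end{enumerate}

\item Suppose the learner draws $a_t\sim\pi^t(\cdot\mid s_t)$ from kernels $\pi^t$ fixed in advance. Then (b)(ii) also holds with the lower bound $c(\log N/N)^{\nu/(2\nu+d)}$.
\end{enumerate}
\end{theorem}
\noindent\emph{Proof.} See Appendices~\ref{app:upper} and~\ref{app:lower}.

\paragraph{Proof structure.}
Lemma~\ref{lem:stab} reduces part (a) to the two norms in Proposition~\ref{prop:local}. Fitting all cells at the finest scale would cost a factor $\sqrt{\log N}$, from the maximum of the noise. The Sobolev constraint implies that, at $\ell$ levels above the finest scale, only $2^{O(\ell)}$ cells need refitting. The halving search must be reliable on these cells only, and its survivors receive enough samples to be fitted accurately. The resulting errors are summable over levels and rounds. The three terms of the lower bound come from a single hidden bump, from one independently placed bump per column, and from bumps aligned across columns.

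\paragraph{Roles of the assumptions.}
Bounded drift and Gaussian noise give the envelopes~\eqref{eq:env}. The lower envelope replaces resets, and the upper envelope controls every deviation. Assumption~\ref{as:mat} makes local approximation errors square-summable. The condition $q\ge1$ lets the learner redirect samples within a column.

\begin{remark}[Interpretation of the Rate]
For fixed $r$, both $\Psi_C$ and $\Psi_{-C}$ have order $(\lambda/N)^{\nu/(2\nu+d)}$. For small $\varepsilon$, the optimal trajectory length in cases (i) and (iii) is therefore
\[
N\asymp\frac{\lambda}{\varepsilon^{2+d/\nu}}
+\frac1{[(1-\gamma)\varepsilon]^{2+d/\nu'}}
+\frac\lambda{[(1-\gamma)\varepsilon]^{2+q/\nu'}}.
\]
If $\gamma$ is also fixed, the first term dominates. By (ii), it is then the exact order for learning a Nash equilibrium under every division of the action coordinates.
\end{remark}

\section{Discussion}

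Two consequences of Theorem~\ref{thm:main} concern the horizon and the region. At fixed confidence and radius, a long horizon costs nothing until $1/(1-\gamma)$ reaches $N^{\nu'/(2\nu'+d)-\nu/(2\nu+d)}$. The reason is that only the first transition starts from a worst-case state. All later model errors are averaged against a bounded density.

Next fix $\alpha$ and $\gamma\ge1/2$, and let $r=\sigma\sqrt{2\beta\log N}$. For $0<\beta<1$, the minimax value error and Nash gap on $\mathcal C_r$ both equal $N^{-(1-\beta)\nu/(2\nu+d)+o(1)}$. For $\beta>1$, both stay bounded away from zero. In particular, no learner has a vanishing worst-case guarantee on all of $S$, so a restriction to regions, as in~\cite{MR}, is necessary.

\section{Limitations and Future Work}

The results are statistical, and we do not bound the cost of computing an equilibrium. The constants are large and deteriorate quickly with $R/\sigma$. Algorithm~\ref{alg} needs $N$ and the class parameters in advance, and it ignores rewards earned during training. The dependence on $r$ is determined only up to a factor $e^{O(r)}$. For the Nash gap, the horizon terms are proved necessary when one agent controls all action coordinates. Whether they can be reduced when control is shared remains open.

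\section{Conclusion}

Equilibria of these games can be learned from one trajectory without any hypothesis on equilibrium selection. For Mat\'ern drifts, adaptive refitting attains the minimax rate in the trajectory length, the confidence level and the discount factor. Its guarantee extends to the critical radius $\sigma\sqrt{2\log N}$.

\appendix
\section{Proofs}

Let $\mathcal G_t$ be the history up to and including $z_t$. The noise $w_t$ is independent of $\mathcal G_t$. We write $\avg$ for a uniform average over a finite set, and $\osc$ for supremum minus infimum.

\subsection{Proof of Lemma~\ref{lem:stab}}\label{app:stab}

Two laws $\mathcal N(y,\sigma^2I_p)$ and $\mathcal N(y',\sigma^2I_p)$ have total variation distance
\begin{equation}\label{eq:tv}
2\Phi\bigl(|y-y'|/(2\sigma)\bigr)-1\le|y-y'|/\sigma.
\end{equation}
When $|y|,|y'|\le R$, this distance is also at most $1-2/C_0$. Put $V=V^\rho_{i,g}$ and $W=\mathcal R_i+\gamma\mathcal T_gV$. Since $V(s)$ is an average of $W(s,\cdot)$,
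\[
\osc V\le\osc W\le2+(1-2/C_0)\osc V.
\]
Hence $\osc V\le\osc W\le C_0$. Define the Bellman residual
\begin{align*}
\mathsf r(s)&=\int(\mathcal R_i+\gamma\mathcal T_fV)(s,a)\,\pi(da\mid s)-V(s)\\
&=\int W(s,a)\,(\pi-\rho)(da\mid s)+\gamma\int(\mathcal T_fV-\mathcal T_gV)(s,a)\,\pi(da\mid s).
\end{align*}
The oscillation bounds and~\eqref{eq:tv} give $|\mathsf r|\le C_0\Delta$. Telescoping gives
\begin{equation}\label{eq:tel}
V^\pi_{i,f}(s)-V(s)=\sum_{t\ge0}\gamma^t\,\E^\pi_f[\mathsf r(s_t)\mid s_0=s].
\end{equation}
For $t\ge1$, the density of $s_t$ is at most $\overline\omega$. This proves the lemma.\qed

\subsection{Proof of Proposition~\ref{prop:local}}\label{app:local}

If $J<J_{\min}$, then $|g-f^*|\le R$ and $h\ge2^{-J_{\min}}$, so both bounds hold for a large enough $C_*$. Assume from now on that $J\ge J_{\min}$. We take $J_{\min}\ge60$, and enlarge it in Step~2. The hypothesis on $J$ says that
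\begin{equation}\label{eq:v}
v\sqrt x\le h^\nu.
\end{equation}
In window $(\ell,u)$, with $j=J-\ell$, each column has $m_u=2^{jq-u}$ active cubes. We have $j\ge J/2$ and $\ell+u\le Jd$. Put $y=x+\ell+u$.

\paragraph{Step 1: local approximation.}
Let $E(Q)=\min_P\|f^*-P\|_Q$, where $P$ ranges over polynomials. Extend $f^*$ to $\R^d$ with $H^{\nu+d/2}$ norm at most $C$. On the unit cube, the $H^{\nu+d/2}$ distance from a function to the polynomials is at most a constant times its top-order seminorm. This is the Bramble--Hilbert lemma, which also holds for fractional orders with the Slobodeckij seminorm~\cite{Dupont}. Sobolev embedding and scaling then give
\[
E(Q)\le C2^{-\nu j}|f^*|_{H^{\nu+d/2}(Q)},\qquad Q\in\mathcal Q_j.
\]
The squared seminorms of disjoint cubes sum to at most the squared seminorm on $\R^d$. Thus $\sum_{Q\in\mathcal Q_j}E(Q)^2\le C2^{-2\nu j}$.

Polynomials on the unit cube satisfy $\|\nabla P\|_\infty\le C\|P\|_\infty$. We can therefore fix $K$ so that, for every polynomial $P$ and cube $Q$, we have $|P|\ge\frac12\|P\|_Q$ throughout one of the $K^d$ subcubes of $Q$. Put $b(Q)=(1+4K^d)E(Q)$, and let $Q^+$ denote the parent of $Q$. Then
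\begin{equation}\label{eq:b}
b(Q)\le b(Q^+),\qquad\sum_{Q\in\mathcal Q_j}b(Q)^2\le C2^{-2\nu j}.
\end{equation}

\paragraph{Step 2: the quotas are met.}
Consider a window that starts at time $t_0$. Its active set is $\mathcal G_{t_0}$-measurable. By~\eqref{eq:v},
\[
N2^{-(\ell+u)/2}\ge N_U2^{-Jd}=v^{-2}\ge x2^{2\nu J}.
\]
For large $J_{\min}$, it follows that $L-1\ge N2^{-(\ell+u)/2}/48$, and that the number rounded up to give $M$ is at least $1$.

The active action cells of a column have total volume $2^{-u}$. So at each time $t>t_0$ in the window, the density of $z_t$ given $\mathcal G_{t-1}$ is at least $\omega_U2^u$ on every active cube. The number of visits to one of its subcubes therefore stochastically dominates a binomial variable with mean
\[
(L-1)\,\omega_U2^{u-jd}K^{-d}\ge\frac{2^{\ell d+u-(\ell+u)/2}}{48K^dv^2}\ge2M,
\]
where we used $d\ge p+1$. By Chernoff's bound, some quota is missed with probability at most $K^d2^{Jd}e^{-M/4}$. Since $M\ge cx2^{2\nu J}$ and $y\le x+Jd$, this is at most $e^{-y}$ for large $J_{\min}$.

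\paragraph{Step 3: one fit.}
Let $\chi_Q(z)$ be the vector of scalar monomials of the allowed degrees, in coordinates that map $Q$ to the unit cube. Put $W_Q=\sum_t\chi_Q(z_t)\otimes w_t$, where the sum is over the times retained in $Q$.

Suppose that the quotas are met. Let $P^*$ attain $E(Q)$, and put $P=P_Q-P^*$. The choice of $K$ and the normal equations give
\[
\frac M4\|P\|_Q^2\le\sum_t|P(z_t)|^2
=\sum_t\langle P(z_t),f^*(z_t)-P^*(z_t)+w_t\rangle
\le\|P\|_Q\bigl(MK^dE(Q)+C|W_Q|\bigr).
\]
Hence $\|P_Q-f^*\|_Q\le b(Q)+C|W_Q|/M$.

We bound the $W_Q$ without conditioning on the quotas. Whether time $t$ is retained, and in which cube, is $\mathcal G_t$-measurable. Each time belongs to at most one cube, and each cube retains at most $MK^d$ times. For any $\mathcal G_{t_0}$-measurable family $\mathcal A$ of active cubes and any vectors $\theta_Q$, the Gaussian exponential martingale therefore gives
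\[
\E\Bigl[\exp\sum_{Q\in\mathcal A}\langle\theta_Q,W_Q\rangle\Bigm|\mathcal G_{t_0}\Bigr]
\le\exp\Bigl(\frac{C_1M}2\sum_{Q\in\mathcal A}|\theta_Q|^2\Bigr).
\]
Let $d_0$ be the dimension of $W_Q$. Integrate this inequality over independent vectors $\theta_Q\sim\mathcal N(0,(2d_0C_1M)^{-1}I_{d_0})$. With $\zeta_Q=|W_Q|/\sqrt{4d_0C_1M}$, the result is
\begin{equation}\label{eq:mgf}
\E\Bigl[\exp\sum_{Q\in\mathcal A}\zeta_Q^2\Bigm|\mathcal G_{t_0}\Bigr]
\le\Bigl(1-\frac1{2d_0}\Bigr)^{-d_0\#\mathcal A/2}\le e^{\#\mathcal A}.
\end{equation}
When the quotas are met, the definition of $M$ gives
\begin{equation}\label{eq:fit}
\|P_Q-f^*\|_Q\le b(Q)+\vartheta_{\ell,u}\zeta_Q,
\qquad\vartheta_{\ell,u}=C_2v\,2^{-\ell p/2-(\ell+u)/4}.
\end{equation}

\paragraph{Step 4: marked cubes.}
For the analysis only, we mark some cubes in a way that depends on $f^*$ but not on the data. At the initial level $\ell=\ell_0$, mark all cubes. For $\ell<\ell_0$, put $k_\ell=2^{c_*\ell}$ and use one of two rules.
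\begin{itemize}
\item The \emph{global rule} marks the $k_\ell$ cubes of $\mathcal Q_j$ with largest $b(Q^+)$.
\item The \emph{column rule} marks, in each column, the $k_\ell$ cubes with largest $b(Q^+)$.
\end{itemize}
For $\ell<\ell_0$ and $u\le u_j$, the parameter choices and $J\ge60$ give
\begin{equation}\label{eq:m}
m_u\ge2^{J/10-1}\ge4\cdot2^{J/20}\ge4k_\ell,
\qquad m_{u_j}\le2^{u_j/4}.
\end{equation}
Let $\eta_I$ be the largest value of $b(Q^+)$ over the unmarked cubes in the column of $I$. By~\eqref{eq:b}, $\sum_{Q\in\mathcal Q_j}b(Q^+)^2\le C2^{-2\nu j}$. There are $2^{jp}$ columns, so
\begin{equation}\label{eq:eta}
\begin{aligned}
\max_I\eta_I^2&\le C2^{-2\nu j}/k_\ell\le Ch^{2\nu}4^{-\ell}&&\text{(global rule)},\\
\avg_I\eta_I^2&\le C2^{-2\nu'j}/k_\ell\le Ch^{2\nu'}4^{-\ell}&&\text{(column rule)}.
\end{aligned}
\end{equation}

\paragraph{Step 5: noise bounds.}
In window $(\ell,u)$, let $\bar\zeta_I$ be the root mean square of $\zeta_Q$ over the active cubes in the column of $I$. Let $\zeta^*_I$ be the maximum of $\zeta_Q$ over its marked active cubes, or $0$ if there are none. Let $k'$ be the total number of marks under the global rule. Let $k''$ be the number of marks per column under the column rule. Each of the following four inequalities fails with probability at most $e^{-y}$:
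\begin{align*}
\max_I\bar\zeta_I^2&\le1+\frac{y+jp}{m_u},
&\max_I(\zeta^*_I)^2&\le\log(ek')+y&&\text{(global rule)},\\
\avg_I\bar\zeta_I^2&\le1+y2^{-jp},
&\avg_I(\zeta^*_I)^2&\le\log(ek'')+y2^{-jp}&&\text{(column rule)}.
\end{align*}
All four follow from~\eqref{eq:mgf} and Markov's inequality. For the upper left bound, let $\mathcal A$ be the active set of one column and take a union bound over columns. For the lower left bound, let $\mathcal A$ be the whole active set. For the upper right bound, take a union bound over single marked cubes. For the lower right bound, let $\mathcal A$ contain one marked active cube from each column that has one, and take a union bound over the at most $(k'')^{2^{jp}}$ choices.

Together with Step~2, these events hold in all windows except with probability $5\sum_{\ell,u\ge0}e^{-x-\ell-u}\le13e^{-x}$. We work on their intersection.

Both $\log(ek')$ and $\log(ek'')$ are at most $C(1+\ell)$. At the initial level this uses $J\le20c_*(1+\ell_0)$. For $\ell<\ell_0$, \eqref{eq:m} gives $(y+jp)/m_u\le Cx$. Put $\Xi_{I,u}=\bar\zeta_I+\zeta^*_I$ for $\ell<\ell_0$, and $\Xi_{I,0}=\zeta^*_I$ for $\ell=\ell_0$. Since $2^{-jp}=2^{\ell p}h^p$, we obtain
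\begin{equation}\label{eq:Xi}
\begin{aligned}
\max_I\Xi_{I,u}^2&\le C(1+\ell+u)\,x&&\text{(global rule)},\\
\avg_I\Xi_{I,u}^2&\le C(1+\ell+u)\,2^{\ell p}(1+xh^p)&&\text{(column rule)}.
\end{aligned}
\end{equation}

\paragraph{Step 6: recursion over levels.}
Define the excess error of a column by
\[
e_j(I)=\max_{Q\text{ in the column of }I}\bigl(\|g_j-f^*\|_Q-b(Q)\bigr)_+ .
\]
Let $I^+$ be the parent of $I$. We claim that, under either marking rule,
\begin{equation}\label{eq:rec}
e_j(I)\le e_{j-1}(I^+)+2\eta_I+Cv\,2^{-\ell p/2}\sum_{u=0}^{u_j}2^{-(\ell+u)/8}\,\Xi_{I,u}.
\end{equation}
At the initial level the first two terms are omitted, and the claim follows from~\eqref{eq:fit}.

Now let $\ell<\ell_0$. Every unmarked cube $Q'$ in the column of $I$ satisfies
\begin{equation}\label{eq:unmarked}
\|g_{j-1}-f^*\|_{Q'}\le e_{j-1}(I^+)+\eta_I,\qquad b(Q')\le\eta_I.
\end{equation}
Take any $Q$ in the column. There are three cases.

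\emph{The cube $Q$ is active in the last window.} Then $g_j=P_Q$ on $Q$. By~\eqref{eq:m}, $\zeta_Q\le\sqrt{m_{u_j}}\,\bar\zeta_I\le2^{u_j/8}\bar\zeta_I$. By~\eqref{eq:fit}, the excess error of $Q$ is at most the term $u=u_j$ in~\eqref{eq:rec}.

\emph{The cube $Q$ is eliminated and unmarked.} Then $g_j=g_{j-1}$ on $Q$, and~\eqref{eq:unmarked} applies.

\emph{The cube $Q$ is marked and is eliminated after window $u$.} Again $g_j=g_{j-1}$ on $Q$. By~\eqref{eq:m}, at least $m_u/4$ of the $m_u/2$ cubes kept in the column are unmarked. One of these, say $Q'$, has $\zeta_{Q'}\le2\bar\zeta_I$. The halving rule, \eqref{eq:fit} and~\eqref{eq:unmarked} give
\[
\|P_Q-g_{j-1}\|_Q\le\|P_{Q'}-g_{j-1}\|_{Q'}\le e_{j-1}(I^+)+2\eta_I+2\vartheta_{\ell,u}\bar\zeta_I.
\]
Applying~\eqref{eq:fit} to $Q$ now yields
\[
\|g_j-f^*\|_Q-b(Q)\le e_{j-1}(I^+)+2\eta_I+\vartheta_{\ell,u}(2\bar\zeta_I+\zeta_I^*).
\]
This proves~\eqref{eq:rec}.

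\paragraph{Step 7: summation.}
Under the global rule, take maxima over columns in~\eqref{eq:rec} and sum over levels. Under the column rule, take averages instead and use the Cauchy--Schwarz inequality. The series $\sum_{\ell,u}2^{-(\ell+u)/8}\sqrt{1+\ell+u}$ converges. Hence \eqref{eq:eta}, \eqref{eq:Xi} and~\eqref{eq:v} give
\begin{align*}
\max_Ie_J(I)&\le C(h^\nu+v\sqrt x)\le Ch^\nu,\\
\avg_Ie_J(I)&\le C\bigl(h^{\nu'}+v+v\sqrt{xh^p}\bigr)\le C(h^{\nu'}+v).
\end{align*}
For $s\in I$, we have $\sup_a|g_J-f^*|(s,a)\le e_J(I)+b_I$, where $b_I$ is the largest value of $b(Q)$ in the column. By~\eqref{eq:b}, $\max_Ib_I\le Ch^\nu$ and $\avg_Ib_I\le Ch^{\nu'}$. Both conclusions follow.\qed

\subsection{Proof of Theorem~\ref{thm:all}}\label{app:all}

Put $\varrho=\sqrt N$, $k_z=k(z,\cdot)$ and $\Lambda=\varrho\,\mathrm{Id}+\sum_{t<N}k_{z_t}\otimes k_{z_t}$. The ridge regression identities are
\begin{equation}\label{eq:var}
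\sigma_N^2(z)=\varrho\|\Lambda^{-1/2}k_z\|^2
=\min_{\beta\in\R^N}\Bigl\{\Bigl\|k_z-\sum_t\beta_tk_{z_t}\Bigr\|^2+\varrho|\beta|^2\Bigr\}
\end{equation}
and
\[
\mu_{N,j}(z)-f_j^*(z)=\langle k_z,\Lambda^{-1}(Y_j-\varrho f_j^*)\rangle,
\qquad Y_j=\sum_{t<N}w_{t,j}k_{z_t}.
\]
The space $\mathcal H_k$ is separable because $k$ is continuous. For predictable features and conditionally $\sigma$-sub-Gaussian noise, the self-normalized inequality of Abbasi-Yadkori (see~\cite[Theorem~1]{Whitehouse}) states that
\[
\|\Lambda^{-1/2}Y_j\|^2\le\sigma^2\bigl(\log\det(\Lambda/\varrho)+2y\bigr)
\]
with probability at least $1-e^{-y}$. Here $\log\det(\Lambda/\varrho)\le N\kappa/\varrho=\kappa\varrho$. Taking $y=\varrho$ gives
\[
|\mu_{N,j}-f^*_j|\le\bigl(B+\sigma\sqrt{\kappa+2}\bigr)\sigma_N\quad\text{on }Z.
\]
A union bound over $j$ and Lemma~\ref{lem:stab} prove the first assertion. By the Borel--Cantelli lemma, that assertion almost surely holds for all large $N$.

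Next fix a ball $\mathcal C$ and $\eta>0$. Cover $\mathcal C\times A$ by finitely many nonempty, relatively open sets $O\subset Z$ on which $\|k_z-k_{z'}\|\le\eta$. By~\eqref{eq:env} and the exploration rule, $\Pp(z_t\in O\mid\mathcal G_{t-1})$ is at least a positive multiple of $t^{-1/4}$. By L\'evy's conditional Borel--Cantelli lemma, the number $T_O$ of visits to $O$ before time $N$ almost surely satisfies $\liminf T_O/N^{3/4}>0$. Placing uniform weights on these visits in~\eqref{eq:var} gives
\[
\sup_O\sigma_N^2\le\eta^2+\sqrt N/T_O=\eta^2+o(1).
\]
Use countably many balls and values of $\eta$. It follows that $\bar\sigma_N\to0$ uniformly on compact sets, almost surely. Since $\bar\sigma_N\le\sqrt\kappa$, dominated convergence gives $\int\bar\sigma_N\overline\omega\to0$. Thus $\Err(\hat f_N;\mathcal C)\to0$, and~\eqref{eq:transfer} gives the last assertion.\qed

\subsection{Proof of Theorem~\ref{thm:main}(a)}\label{app:upper}

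Apply Proposition~\ref{prop:local} with $x=x_U$ to both calls in every cube $U$. The total failure probability is at most
\[
26\,\alpha\,e^{-p-4}\sum_{\iota\in\mathbb Z^p}e^{-\|\iota\|_1}\le26e^{-4}\alpha\le\alpha.
\]
Outside this event, both balls used to define $\tilde f(z)$ contain $f^*(z)$. Projection onto them cannot increase the distance to $f^*(z)$. The final average adds at most $1/N$ to the error. So for $s\in U$,
\[
\sup_a|\hat f-f^*|(s,a)\le\Delta_0(s):=\frac1N+\min\Bigl\{2R,\ 2C_*2^{-\nu J_1},\ \sup_a|g^{(2)}-f^*|(s,a)\Bigr\}.
\]
If $U$ meets $\mathcal C_r$, then $x_U/N_U\le(\lambda/N)e^{r^2/(2\sigma^2)+Cr}$. Hence $\Delta_0\le1/N+C\Psi_C$ on $\mathcal C_r$.

In the second call, $h=2^{-J_2}$ satisfies $N_Uh^{2\nu'+d}\ge1$, which means $v\le h^{\nu'}$. Therefore
\[
\int_U\Delta_0\le\frac1N+C\Bigl[(x_U/N_U)^{\frac{\nu'}{2\nu+d}}+N_U^{-\frac{\nu'}{2\nu'+d}}\Bigr]
\le C\Bigl(\frac{1+\|\iota\|_1}{\omega_U}\Bigr)^{1/2}\Upsilon.
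\]
The last step uses $1/N\le\Upsilon$ and the fact that both exponents are below $1/2$, since $2\nu+d=2\nu'+q$. By~\eqref{eq:env},
\[
\omega_U^{-1/2}\sup_U\overline\omega\le\exp\bigl(-|\iota|^2/(4\sigma^2)+C(1+|\iota|)\bigr).
\]
Summing over $U$ gives $\int\Delta_0\overline\omega\le C\Upsilon$. Now apply Lemma~\ref{lem:stab} with $\Delta=\Delta_0/\sigma$, and then~\eqref{eq:transfer}. The event used does not depend on the rewards, $\gamma$, $r$ or $\rho$.\qed

\subsection{Proof of Theorem~\ref{thm:main}(b) and (c)}\label{app:lower}

It suffices to prove each term of a lower bound separately and then use the instance for the largest term. Relabel the agents so that $q_1\ge1$. Agent~1 always has the reward $\tanh s^{(1)}$, where $s^{(1)}$ is the first state coordinate. Let $\mathbf e$ be the first basis vector of $\R^p$.

\paragraph{Step 1: bumps.}
Let $\phi\in C_c^\infty((0,1)^d)$ be a product of one-dimensional bumps that take values in $[0,1]$ and equal $1$ on $[1/4,3/4]$. Given a scale $\tau\in(0,1]$, put $h=1/\lceil4/\tau\rceil\in[\tau/5,\tau/4]$. For a unit state cube $U$, partition $U\times A$ into cubes $Q=I\times D$ of side $h$, and let $\phi_Q$ be $\phi$ rescaled to $Q$. The \emph{core} of a cube is the closed concentric cube of half the side.

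A sum of $m$ distinct functions $\phi_Q$ has squared $H^\beta(\R^d)$ norm at most $Cmh^{d-2\beta}$ for $\beta=0$ and for $\beta=\lceil\nu+d/2\rceil$, because the supports are disjoint. H\"older's inequality in the Fourier domain extends this bound to $\beta=\nu+d/2$. Consequently
\begin{equation}\label{eq:bump}
\epsilon\sum_{m\text{ cubes}}\phi_Q\,\mathbf e\in\mathcal F
\qquad\text{for}\qquad\epsilon=c_1h^\nu m^{-1/2},
\end{equation}
provided $c_1$ is small. We shall decrease $c_1$ a finite number of times.

\paragraph{Step 2: a larger drift benefits agent~1.}
Let $f^*=\varphi\mathbf e$ be a drift of the form~\eqref{eq:bump}, so that $0\le\varphi\le\epsilon\le c_1$. For any profile $\pi$, put $F(y)=\E V^\pi_{1,f^*}(y\mathbf e+w_0)$. We claim that
\begin{equation}\label{eq:mono}
F(y)-F(y')\ge c_2(y-y')\qquad\text{for }0\le y'\le y\le\epsilon.
\end{equation}
Appendix~\ref{app:stab} shows that $\osc V^\pi_{1,f^*}\le C_0$. By~\eqref{eq:tv}, $F$ is therefore $(C_0/\sigma)$-Lipschitz. The Bellman equation reads
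\[
V^\pi_{1,f^*}(s)=\tanh s^{(1)}+\gamma G(s),\qquad G(s)=\int F(\varphi(s,a))\,\pi(da\mid s).
\]
Thus $\osc G\le C_0\epsilon/\sigma$, and $y\mapsto\E G(y\mathbf e+w_0)$ is $(C_0\epsilon/\sigma^2)$-Lipschitz. On $[0,1]$, the derivative of $y\mapsto\E\tanh(y+w_0^{(1)})$ is at least a positive constant $2c_2$. This proves~\eqref{eq:mono} when $c_1$ is small.

\paragraph{Step 3: change of measure.}
Let $\Pp_f$ be the joint law of the data and the output under the drift $f$. The chain rule gives
\begin{equation}\label{eq:kl}
\KL(\Pp_f\|\Pp_{f'})=\frac1{2\sigma^2}\,\E_f\sum_{t<N}|f(z_t)-f'(z_t)|^2.
\end{equation}
For finitely many pairs of laws $\Pp_i,\Pp_i'$ and events $E_i$, data processing and convexity of the binary divergence give the Fano-type inequality
\begin{equation}\label{eq:fano}
\avg_i\KL(\Pp_i\|\Pp'_i)\ge\Bigl(\avg_i\Pp_i(E_i)\Bigr)\log\frac1{\avg_i\Pp'_i(E_i)}-\log2.
\end{equation}
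Write $\Pp_0$ for the law under zero drift. We shall use the implication
\begin{equation}\label{eq:test}
\avg_i\Pp_0(E_i)\le\tfrac14\ \text{ and }\ \avg_i\KL(\Pp_0\|\Pp_i)\le\tfrac\lambda4
\quad\Longrightarrow\quad\max_i\Pp_i(E_i^c)>\alpha.
\end{equation}
To prove it, apply~\eqref{eq:fano} to the pairs $(\Pp_0,\Pp_i)$ and the events $E_i^c$. This gives $-\log\avg_i\Pp_i(E_i^c)\le\frac43(\frac\lambda4+\log2)$, which is less than $\lambda$ because $\lambda>\log4$.

\paragraph{Step 4: proof of (b)(ii).}
Take $U=[r/\sqrt p-1,r/\sqrt p]^p\subset\mathcal C_r$. Its points have norm at least $r-\sqrt p$, so
\[
\Omega:=\sup_U\overline\omega\le e^{-r^2/(2\sigma^2)+Cr}.
\]
Choose $\tau=\min\{1,\lambda/(N\Omega)\}^{1/(2\nu+d)}$ and $\epsilon=c_1h^\nu$. Then $\epsilon\ge c\Psi_{-C}$. The candidate drifts are $f_Q=\epsilon\phi_Q\mathbf e$, with laws $\Pp_Q$.

Agent~1 can reach a bump only if the other agents play suitable actions, so we use their rewards to arrange this. Write $Q=I\times D_1\times D_{-1}$. Let $\psi:\R\to A_{-1}$ be a continuous curve of period $h/2$ that passes through the centre of every cell $D_{-1}$. For $i\ge2$, set
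\[
\mathcal R_i(s,a)=-\min\bigl\{1,\ 4\|a_i-\psi_i(s^{(1)})\|_\infty/h\bigr\}.
\]
Choose a state $s_Q$ in the core of $I$, depending only on $(I,D_{-1})$, at which $\psi$ equals the centre of $D_{-1}$. Let
\[
E_Q=\{\rho_1(D_1\mid s_Q)>1/2\}.
\]
For fixed $(I,D_{-1})$, these events are disjoint. Hence $\avg_Q\Pp_0(E_Q)\le h^{q_1}\le h\le1/4$.

We claim that, when $f^*=f_Q$,
\begin{equation}\label{eq:gapQ}
\Gap_{f^*}(\rho;s_Q)\ge\min\{1/(4n),\ c_2\epsilon/8\}\ge c\epsilon\qquad\text{on }E_Q^c.
\end{equation}
Suppose the gap is below $1/(4n)$. Each agent $i\ge2$ has nonpositive rewards and can obtain value $0$ by following $\psi_i$. At $s_Q$, that agent therefore plays within $h/4$ of $\psi_i$ with probability at least $1-1/(4n)$. So $a_{-1}$ lies in the core of $D_{-1}$ with probability at least $3/4$.

Let agent~1 play the centre of $D_1$ once and then return to $\rho_1$. The first drift then equals $\epsilon\mathbf e$ with probability at least $3/4$. Under $\rho$, it is nonzero with probability at most $1/2$. By~\eqref{eq:mono} with $\pi=\rho$, the deviation gains at least $\gamma(F(\epsilon)-F(0))/4\ge c_2\epsilon/8$. This proves~\eqref{eq:gapQ}.

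The expected number of visits to $U$ is at most $1+N\Omega$. By~\eqref{eq:kl},
\[
\avg_Q\KL(\Pp_0\|\Pp_Q)\le\frac{\epsilon^2h^d(1+N\Omega)}{2\sigma^2}\le\frac{c_1^2(1+\lambda)}{2\sigma^2}\le\frac\lambda4.
\]
Now \eqref{eq:test} and~\eqref{eq:gapQ} prove (b)(ii).

\paragraph{Step 5: proof of (c).}
Repeat Step~4 with $U=[0,1]^p$ and $\tau=(\log N/N)^{1/(2\nu+d)}$. For $t\ge1$ and $Q=I\times D$,
\[
\Pp_Q(z_t\in Q)\le c_\sigma\int_I\pi^t(D\mid s)\,ds.
\]
The right side sums to $c_\sigma$ over $Q$, and the law of $z_0$ does not depend on $Q$. Hence
\[
\avg_Q\KL(\Pp_Q\|\Pp_0)\le\frac{\epsilon^2h^d(1+c_\sigma N)}{2\sigma^2}\le Cc_1^2\log N.
\]
Also $\log(1/h)\ge\log4+(\log N)/(4\nu+2d)$. By~\eqref{eq:fano}, for small $c_1$,
\[
\avg_Q\Pp_Q(E_Q)\le\frac{Cc_1^2\log N+\log2}{\log(1/h)}\le\frac12.
\]
So some $Q$ has $\Pp_Q(E_Q^c)\ge1/2$, and~\eqref{eq:gapQ} proves (c).

\paragraph{Step 6: proof of (b)(iii).}
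Let $q_1=q$ and $U=[0,1]^p$. For a choice $\mathbf D=(D_I)_I$ of one action cell per column, put
\[
f_{\mathbf D}=\epsilon\sum_I\phi_{I\times D_I}\,\mathbf e,\qquad\epsilon=c_1h^{\nu'}.
\]
This drift belongs to $\mathcal F$ by~\eqref{eq:bump} with $m=h^{-p}$. Let $X_I(D)$ be the mean of $\rho(D\mid s)$ over the core of $I$, and put $X_{\mathbf D}=\avg_IX_I(D_I)$. Note that $\sum_DX_I(D)=1$.

Let $\pi^\circ$ play the centre of $D_I$ on each $I$, and a fixed action outside $U$. This policy maximizes the first drift coordinate at every state. Apply~\eqref{eq:tel} to the policy $\rho$, with $V=V^{\pi^\circ}_{1,f_{\mathbf D}}$. By~\eqref{eq:mono}, the residual is nonpositive everywhere. On the core of $I$ it is at most $-\gamma c_2\epsilon(1-\rho(D_I\mid s))$. For $t\ge1$, the density of $s_t$ on $U$ is at least $\omega_U$. So for every initial state $s$,
\begin{equation}\label{eq:hor}
\Gap_{f_{\mathbf D}}(\rho;s)\ge\frac{\gamma^2}{1-\gamma}\,2^{-p}\omega_Uc_2\,\epsilon\,(1-X_{\mathbf D}).
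\end{equation}
It remains to find, at each of two scales, some $\mathbf D$ with $\Pp_{f_{\mathbf D}}(X_{\mathbf D}\le1/2)>\alpha$.

\emph{Aligned bumps.} Take $\tau=(\lambda/N)^{1/(2\nu+d)}$, and restrict $\mathbf D$ to the $h^{-q}$ constant choices. The events $\{X_{\mathbf D}>1/2\}$ are then disjoint, so their average probability under $\Pp_0$ is at most $1/4$. By~\eqref{eq:kl},
\[
\avg_{\mathbf D}\KL(\Pp_0\|\Pp_{f_{\mathbf D}})\le\frac{\epsilon^2Nh^q}{2\sigma^2}=\frac{c_1^2Nh^{2\nu+d}}{2\sigma^2}\le\frac\lambda4.
\]
Hence \eqref{eq:test} and~\eqref{eq:hor} give the term $(\lambda/N)^{\nu'/(2\nu+d)}/(1-\gamma)$.

\emph{Independent bumps.} Take $\tau=N^{-1/(2\nu'+d)}$, and draw the $D_I$ independently and uniformly. Fix $I$ and condition on the other columns. Let $\Pp_D$ be the law when $D_I=D$, and let $\Pp'$ be the law with the bump in column $I$ removed. The expected number of visits to $I$ is at most $1+c_\sigma Nh^p$. Thus
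\[
\avg_D\KL(\Pp'\|\Pp_D)\le\frac{\epsilon^2h^q(1+c_\sigma Nh^p)}{2\sigma^2}\le Cc_1^2\le\frac1{32}.
\]
Pinsker's and Jensen's inequalities give $\avg_D\E_DX_I(D)\le h^q+1/8\le3/8$. Averaging over $I$ and the other columns gives $\E X_{\mathbf D}\le3/8$. By Markov's inequality, some $\mathbf D$ has $\Pp_{f_{\mathbf D}}(X_{\mathbf D}\le1/2)\ge1/4>\alpha$. Now~\eqref{eq:hor} gives the term $N^{-\nu'/(2\nu'+d)}/(1-\gamma)$. Together with Step~4, this proves (b)(iii).

\paragraph{Step 7: proof of (b)(i).}
Give every agent the reward $\tanh s^{(1)}$, and consider a learner that outputs a model $\hat f$. Regard the game as an MDP with one controller and action set $A$. The set $A$ is compact, and $\mathcal T_{\hat f}$ is continuous in the action in total variation. Value iteration and the measurable maximum theorem therefore give a deterministic stationary optimal policy $\hat\pi$ for $\hat f$, jointly measurable in the data and the state.

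Every deterministic stationary joint policy is a profile of the original game. By Blackwell's theorem~\cite{Blackwell}, the suboptimality of $\hat\pi$ at $s$ in the true MDP is thus at most $2\Err(\hat f;s)$. Part (b)(iii) with $n=1$ uses only the reward $\tanh s^{(1)}$, so it bounds this suboptimality from below. This proves (b)(i).\qed

\end{document}
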